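\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}

\title{Invertibility and the Forecast Rate of Nonlinear ARIMA Models:\\
Sharp Minimax Exponents and Closed-Form Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a seasonal ARIMA model with nonparametric
autoregressive and moving average maps can be forecast from $N$ observations.
Let $\nu$ be the largest ratio of dimension to smoothness among the maps, and
suppose that the products of Jacobians of the residual recursion have bounded
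moments of order $\kappa$ and decay at lower orders. We prove that the minimax
excess mean squared error is $N^{-\bar\kappa/(\bar\kappa+\nu)}$ up to
logarithmic factors, where $\bar\kappa=\min(\kappa,2)$. The usual regression
rate therefore extends well beyond contractive models, and below $\kappa=2$ it
gives way to a continuum of slower rates. Every model with a negative Lyapunov
exponent is covered, and one forecaster attains all the rates without knowing
$\kappa$ or the smoothness. For uniformly invertible models, which include all
invertible linear SARIMA models, we attain the rate in polynomial time by two
closed-form least-squares stages. These results correct and extend the
forecasting theorems of Liu and Lin, whose estimator we show to be inconsistent
for a Gaussian MA(1).
\end{abstract}

\section{Introduction}

Short-horizon forecasts of output, inflation and asset returns often rely on
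moving average terms, which let recent shocks influence the next observation.
In an ARIMA model this influence is linear. Many economic series respond
differently to large and small shocks, or to good and bad ones, so it is
natural to estimate the response from the data.

\citet{LL} propose Galerkin--SARIMA for this purpose. They replace the linear
autoregressive (AR) and moving average (MA) terms by unknown smooth maps,
expand the maps in finite bases, and fit them by two least-squares regressions.
Their main results assert that the forecast is consistent, converges at the
nonparametric regression rate, and dominates linear SARIMA when the truth is
nonlinear.

The difficulty with any such result is that the shocks are not observed. They
must be reconstructed from the fitted model, and each reconstruction error
enters the next forecast. The existing nonparametric theory for latent
recursions controls this feedback by assuming that it contracts at every step.
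That assumption excludes some invertible linear MA(2) models, and it excludes
every model in which errors grow for a while before dying out. We therefore ask
two questions. What is the best forecast rate when the model is merely
invertible? When can least squares attain it?

We make three contributions.

First, we find the minimax exponent throughout the invertible region
(Theorem~\ref{thm:main}). Suppose that the maps have smoothness $r$ and at most
$d$ arguments each, and that the amplification of reconstruction errors has
$\kappa$ moments. Up to logarithms, the minimax excess risk is
\[
N^{-2r/(2r+d)}\quad\text{if }\kappa\ge2,
\qquad\qquad
N^{-\kappa r/(\kappa r+d)}\quad\text{if }0<\kappa<2 .
\]
For bounded maps and $\kappa>2$ the order is exact. The upper bounds require no
contraction, mixing, identifiability or eigenvalue condition.

Second, we give a closed-form forecaster that attains the first rate, up to
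logarithms, for all uniformly invertible models (Theorem~\ref{thm:ls}).

Third, we show that the original two-stage estimator fails in the linear regime
(Proposition~\ref{prop:fail}), and we prove the intended risk comparison with
SARIMA for our forecaster (Corollary~\ref{cor:risk}).

\section{Background and Related Work}

We first recall the results to be improved and then describe the work closest
to ours.

\subsection{Galerkin--SARIMA}

In \citet{LL} the conditional mean of the differenced series is a sum of four
maps. Their arguments are $p$ lagged values, $P$ seasonally lagged values, $q$
lagged innovations and $Q$ seasonally lagged innovations. Stage~1 regresses the
series on bases in its own lags. Stage~2 regresses the resulting residuals on
bases in their lags. Theorem~1 of that paper claims root-$N$ convergence to the
true coefficients in linear models, and Theorem~2 claims consistency of the
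forecast. Proposition~2 states the excess risk
$O(N^{-2r/(2r+p)}+N^{-2r/(2r+P)})$, and Theorem~3 claims that the risk tends to
the innovation variance for nonlinear maps. The proofs treat the Stage~1
residuals as though they were the innovations.

\subsection{Related Work}

Nonparametric latent recursions have been studied mainly for volatility and
counts. \citet{BM} alternate between smoothing and updating the latent path.
\citet{MK} and \citet{WN} obtain rates in first-order GARCH and integer-valued
GARCH models. The strongest result we know is due to \citet{DSC}, who treat
GARCH recursions of general order by iterated neural regression. Under a
one-step contraction they obtain the rate of \citet{Stone} up to logarithms,
with a matching lower bound for the in-sample path. Their forecast bounds also
assume geometric mixing. For conditional means, \citet{DFZ} use the residuals
of a linear ARMA fit as nonparametric regressors. We know of no earlier minimax
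rate for nonparametric ARMA models under invertibility alone.

A second literature studies invertibility itself. \citet{CT} relate the local
invertibility of nonlinear ARMA models to the Lyapunov exponent of the
linearized residual recursion. The index at which the moments of a random
matrix product stop decaying goes back to \citet{Kesten}, where it governs the
tails of linear stochastic recursions. We show that it also governs the
forecast rate.

Our proofs use several known tools. The aggregation inequality follows
\citet{JRT}, and a prior that pays for occasional switches is an idea of
\citet{HW}. Averaging over window lengths and bounding prediction risk from
below by mutual information follow \citet{HJW21,HJW24} and \citet{YB}. The
approximation lemma is a weighted form of the entropy bound of \citet{KT}. The
closed-form forecaster uses the online regression of \citet{Vovk} and
\citet{AW}. Its pilot stage is modelled on \citet{HR}, its reuse of its own
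residuals on extended least squares \citep{Solo}, and its enlarged regression
on improper learning of linear ARMA models \citep{AHMS}.

\section{The Model and the Forecasters}

This section defines the model and two forecasters. The first covers the whole
invertible region, and the second is in closed form.

\subsection{Problem Setup and Notation}

Let $y_t$ be the series after ordinary and seasonal differencing, and let
$\ell$ be the largest lag in the model. Put $x_t=(y_{t-1},\dots,y_{t-\ell})$
and $e_t=(\epsilon_{t-1},\dots,\epsilon_{t-\ell})$. The model is
\begin{equation}\label{eq:model}
y_t=m_t+\epsilon_t,\qquad m_t=F(x_t)+G(e_t).
\end{equation}
The maps $F$ and $G$ are finite sums of \emph{blocks} $f_i$, and block $i$
depends on a known set of $d_i\ge1$ coordinates. The blocks of $F$ are AR
blocks and those of $G$ are MA blocks. Galerkin--SARIMA has four blocks, of
dimensions $p,P,q,Q$. Multiplicative SARIMA is included by adding the cross
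lags.

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced matrix
norm, and $\F_t=\sigma(y_u,\epsilon_u:u\le t)$. With
$\sigma^2=\E\epsilon_t^2$, the excess risk of a forecast $\hat y$ based on
$y_1,\dots,y_N$ and the minimax risk of a class $\mathcal C$ are
\[
\mathcal E(\hat y)=\E(\hat y-y_{N+1})^2-\sigma^2=\E(\hat y-m_{N+1})^2,
\qquad
\mathcal R_N(\mathcal C)=\inf_{\hat y}\sup_{\mathcal C}\mathcal E(\hat y).
\]

Both forecasters come from online rules. Put $n=N-\ell+1$. For $t=1,\dots,n$ an
online rule predicts $y_t$ by a function $\phi_t(y_{1-\ell},\dots,y_{t-1})$.
The associated forecast is
\begin{equation}\label{eq:batch}
\hat y=\frac1n\sum_{t=1}^n\phi_t(y_{N-\ell-t+2},\dots,y_N).
\end{equation}
For a stationary model, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\mathcal E(\hat y)\le\frac1n\sum_{t=1}^n
\E\bigl(\phi_t(y_{1-\ell},\dots,y_{t-1})-m_t\bigr)^2 .
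\end{equation}
Unless stated otherwise, predictions are clipped using the level
$B=3L\sqrt{\log n}$, where $L$ is the constant in (A1) below.

\subsection{A Galerkin Mixture with Restarts}

A \emph{multiscale expansion} on $\R^d$ is a function
\[
\bar f(u)=\sum_{j=0}^J2^{-a_j}\sum_{Q}\sum_{|\beta|_1\le k}
c_{Q,\beta}\,\bigl(2^j(u-u_Q)\bigr)^\beta\,1_Q(u).
\]
At level $j$, the index $Q$ runs over the half-open dyadic cubes of side
$2^{-j}$ in $[-R_j,R_j)^d$, and $u_Q$ is the lower corner of $Q$. The
parameters $J,k,a_j\ge0$, $R_j\ge1$ and $c_{Q,\beta}$ are integers.

An \emph{expert} $\xi$ consists of an expansion for each block, giving maps
$\bar F$ and $\bar G$, an integer $a\ge0$, and instructions
$z_1,\dots,z_n\in\{*\}\cup\mathbb Z^\ell$. Starting from $\bar e_1^-=0$, it
computes
\begin{equation}\label{eq:expert}
\bar e_t=\begin{cases}\bar e_t^-,&z_t=*,\\ 2^{-a}z_t,&z_t\ne*,\end{cases}
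\qquad
\mu_t=\bar F(x_t)+\bar G(\bar e_t),\qquad
\bar e_{t+1}^-=(y_t-\mu_t,\bar e_{t,1},\dots,\bar e_{t,\ell-1}).
\end{equation}
Thus it runs the usual residual recursion, with a \emph{restart} from a grid
point whenever $z_t\ne*$.

The prior $\pi$ draws each integer parameter independently, with probabilities
proportional to $(1+|i|)^{-2}$ on its range. Independently for each $t$, it
sets $z_t=*$ with probability $1-1/n$ and otherwise draws the coordinates of
$z_t$ in the same way. Let $\bar\mu_t(\xi)$ be $\mu_t(\xi)$ clipped to
$[-B,B]$, and let $\eta=1/(16B^2)$. The online rule is
\begin{equation}\label{eq:mix}
\hat m_t=\sum_\xi w_t(\xi)\bar\mu_t(\xi),\qquad
w_t(\xi)\propto\pi(\xi)\exp\Bigl(-\eta\sum_{u<t}(y_u-\bar\mu_u(\xi))^2\Bigr),
\end{equation}
with weights summing to one. We denote the forecast \eqref{eq:batch} by
$\hat y^{\rm mix}$. It depends only on the data, $L$ and the lag sets.

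\subsection{A Two-Stage Least-Squares Forecaster}

This forecaster uses the smoothness indices $r_i$ and the ratio $\nu$ of (A2)
below. It also has two constants, an integer $k\ge1$ and a tolerance
$\tau\in(0,1)$.

\paragraph{Stage 1: coarse pilot.}
Let $k_0=\lceil(\log\log n)^2\rceil$, and partition $\R^{k_0}$ into cubes of
side $1/\log n$. For $t>k_0$, let $m_t^0$ be the average of those $y_u$,
$k_0<u<t$, whose window $(y_{u-1},\dots,y_{u-k_0})$ lies in the same cube as
the window at $t$. Put $m^0_t=0$ if there are none or if $t\le k_0$.

\paragraph{Stage 2: regression on lagged bases.}
Let $\delta=n^{-1/(2+\nu)}$. For each block take a grid of side
$\delta^{1/r_i}$. On each cube that meets $[-3B,3B]^{d_i}$, take the monomials
of degree less than $r_i$, rescaled to the cube and set to zero outside it. Let
$\Phi(x,e)$ list all these functions.

Given the earlier outputs $\tilde m_u$, put $\tilde\epsilon_u=y_u-\tilde m_u$
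and $\tilde e_u=(\tilde\epsilon_{u-1},\dots,\tilde\epsilon_{u-\ell})$.
Partition $\R^{k+\ell}$ into cubes of side $\tau$, and let $Q_t$ be the cube
containing $(\tilde\epsilon_{t-1},\dots,\tilde\epsilon_{t-k-\ell})$. The
regressor $Z_t$ has one slot for each cube that meets $[-3B,3B]^{k+\ell}$. The
slot of $Q_t$, if there is one, holds
\[
\bigl(\Phi(x_t,\tilde e_t),\dots,\Phi(x_{t-k},\tilde e_{t-k}),\
\tilde m_{t-1},\dots,\tilde m_{t-k}\bigr),
\]
and all other slots are zero. Put $Z_t=0$ for $t\le k+\ell$. Compute
\begin{equation}\label{eq:vaw}
\check m_t=Z_t^\top\Bigl(I+\sum_{u\le t}Z_uZ_u^\top\Bigr)^{-1}\sum_{u<t}y_uZ_u .
\end{equation}
The output $\tilde m_t$ is $\check m_t$ clipped first to
$[m^0_t-\tau,m^0_t+\tau]$ and then to $[-2B,2B]$. We denote the forecast
\eqref{eq:batch} by $\hat y^{\rm LS}$.

\section{Theoretical Analysis}

We state the results here and prove them in Appendix~\ref{app}. Constants $c$
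and $C$ depend only on the lag sets and on $L,M,\kappa,r_i$.

\subsection{Assumptions}

Let $A(u)$ be the $\ell\times\ell$ matrix with first row $-\nabla G(u)^\top$,
ones on the subdiagonal and zeros elsewhere. Put $A_t=A(e_t)$,
$\Pi_k=A_k\cdots A_1$ and $\Pi_0=I$. To first order, $\Pi_k$ propagates a
reconstruction error over $k$ periods. Fix $L,M\ge1$ and $\kappa>0$.

\begin{enumerate}
\item[(A1)] \emph{Data-generating process.} The process $(y_t,\epsilon_t)$ is
strictly stationary and satisfies \eqref{eq:model}. Each $\epsilon_t$ is
centered and independent of $\F_{t-1}$. Moreover
$\E e^{\lambda\epsilon_t}\le e^{\lambda^2L^2/2}$ for all real $\lambda$, and
$\E e^{y_t^2/L^2}\le2$.

\item[(A2)] \emph{Smoothness.} Block $i$ belongs to $\mathcal H^{r_i}$, where
$r_i>0$ for AR blocks and $r_i>1$ for MA blocks. Here $f\in\mathcal H^r$ means
the following, with $k=\lceil r\rceil-1$. We have $|f(0)|\le L$, the partial
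derivatives of orders $1,\dots,k$ are bounded by $L$, and those of order $k$
satisfy $|Df(u)-Df(v)|\le L|u-v|^{r-k}$ for $|u-v|\le1$. We put
$\nu=\max_i d_i/r_i$.

\item[(A3)] \emph{Invertibility of order $\kappa$.} For all $k\ge0$,
$\E\|\Pi_k\|^\kappa\le M$ and $\E\|\Pi_k\|^{\kappa/2}\le Me^{-k/M}$.

\item[(A4)] \emph{Uniform invertibility.} For all $k$ and all $u_1,\dots,u_k$,
$\|A(u_k)\cdots A(u_1)\|\le Me^{-k/M}$.
\end{enumerate}

Let $\M_\kappa$ be the class of models satisfying (A1)--(A3), and $\U$ the
class satisfying (A1), (A2) and (A4). A superscript $b$ adds the restriction
$\sup|F|+\sup|G|\le L$.

Assumption (A4) implies (A3) for every $\kappa$, after enlarging $M$. It holds
for all invertible linear models, including $G(u)=1.2u_1+0.5u_2$, which is not
a contraction. Assumption (A3) is much weaker, since it concerns only the
linearization at the true innovations. For example, take $G(u)=a\sin u_1$ with
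$a>0$ and standard normal innovations. Contraction requires $a<1$, whereas (A3)
holds with some $\kappa>2$ for $a<1.32$, and with some $\kappa>0$ for $a<1.74$.

\subsection{The Original Estimator in the Linear Regime}

\begin{proposition}\label{prop:fail}
Let $y_t=\epsilon_t+\theta\epsilon_{t-1}$ with Gaussian innovations and
$0<|\theta|<1$. Apply the estimator of \citet{LL} with $p=P=Q=0$, $q=1$ and MA
basis $(1,u)$. The fitted slope converges almost surely to
$\theta/(1+\theta^2)\neq\theta$, and
$\liminf_N\mathcal E\ge\sigma^2\theta^4/(1+\theta^2)$.
\end{proposition}

This contradicts the linear oracle property claimed in \citet{LL}. A larger
basis does not change the population target of Stage~2, because
$\E[y_{t+1}\mid y_t]$ is already linear. A valid theorem therefore needs a
different forecaster.

\subsection{Approximation Error}

Gaussian innovations are unbounded, so we approximate on all of $\R^d$.

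\begin{lemma}\label{lem:approx}
Let $f\in\mathcal H^r$ be defined on $\R^d$, and let $0<\delta<1/2$. There is a
multiscale expansion with $|f(u)-\bar f(u)|\le C\delta e^{C|u|}$ for all $u$
and with prior probability at least $\exp(-C\delta^{-d/r})$. If $f$ is affine,
$\delta^{-d/r}$ can be replaced by $\log^{d+1}(1/\delta)$.
\end{lemma}

\subsection{Minimax MSE Rates}

\begin{theorem}[Minimax forecast rates]\label{thm:main}
The following hold for all sufficiently large $N$.
\begin{enumerate}
\item[(i)] The mixture forecaster satisfies
\[
\sup_{\M_\kappa}\mathcal E(\hat y^{\rm mix})\le
\begin{cases}
C(\log N)^C\,N^{-\kappa/(\kappa+\nu)},&0<\kappa\le2,\\
C(\log N/N)^{2/(2+\nu)},&\kappa>2 .
\end{cases}
\]
If $\kappa>2$ and it is run with $B=L$, then
$\sup_{\M_\kappa^b}\mathcal E(\hat y^{\rm mix})\le CN^{-2/(2+\nu)}$.

\item[(ii)] Let $L$ and $M$ be large enough in terms of $\kappa$, the lag sets
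and the $r_i$. Then $\mathcal R_N(\U^b)$ and $\mathcal R_N(\M^b_\kappa)$ are at
least $cN^{-2/(2+\nu)}$. If $\kappa<2$ and some MA block contains lag one, then
\[
\mathcal R_N(\M_\kappa^b)\ge c(\log N)^{-C}N^{-\kappa/(\kappa+\nu)} .
\]
The models used in these bounds have standard normal innovations.

\item[(iii)] On the models of $\M_\kappa$ with affine blocks,
$\mathcal E(\hat y^{\rm mix})\le C(\log N)^C/N$.
\end{enumerate}
\end{theorem}

For Galerkin--SARIMA with common smoothness $r>1$ we have
$\nu=\max(p,P,q,Q)/r$. The rate stated by \citet{LL} is thus attainable for
bounded nonlinear maps when $\kappa>2$, once the MA dimensions are counted. By
part (ii), no forecaster attains it on $\M_\kappa$ when $\kappa<2$ and $q\ge1$.

The exponent has a simple interpretation. Describing the maps to accuracy
$\delta$ costs $\delta^{-\nu}/N$. When $\kappa<2$, an error of size $\delta$
can be amplified to order one with probability about $\delta^\kappa$, which
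exceeds the usual squared bias $\delta^2$. Balancing $\delta^{\kappa}$ against
$\delta^{-\nu}/N$ gives the rate. The upper bound restarts the recursion
whenever such an amplification occurs, so no global stability is needed. The
lower bound shows that these rare episodes reveal about $\delta^{-\nu}$ bits of
the model, and that each bit revealed must be paid for in forecast error.
Details are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Closed-Form Estimation and Computational Complexity}

\begin{theorem}[Closed-form forecasting]\label{thm:ls}
There are $k$ and $\tau$, depending only on the constants of $\U$, such that
for all sufficiently large $N$
\[
\sup_{\U}\mathcal E(\hat y^{\rm LS})\le C(\log N)^C\,N^{-2/(2+\nu)} .
\]
The forecast can be computed in $O(N^4)$ arithmetic operations.
\end{theorem}

By Theorem~\ref{thm:main}(ii) this rate is optimal up to logarithms. The idea
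is to correct for past reconstruction errors by unrolling their recursion for
$k$ steps. The correction is linear in $(F,G)$, with coefficients that are
products of gradients of $G$. These coefficients are needed only to constant
accuracy, so they can be treated as constant on each cube $Q_t$ and absorbed
into the regression. The dimension grows by only a power of $\log N$. The proof
is in Appendix~\ref{app:ls}.

\subsection{Risk Comparison with Classical SARIMA}

Let $\lambda_0=\lim_k k^{-1}\E\log\|\Pi_k\|$ be the Lyapunov exponent. Let
$\delta_{\rm lin}$ be the $L^2$ distance from $m_t$ to the closed linear span
of $1,y_{t-1},y_{t-2},\dots$.

\begin{corollary}\label{cor:risk}
Assume (A1), (A2) and $\lambda_0<0$. Then (A3) holds for some $\kappa$ and $M$,
so $\mathcal E(\hat y^{\rm mix})=O(N^{-c})$ for some $c>0$. Every affine
forecast $\hat y^{\rm lin}$ with nonrandom coefficients, of any order,
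satisfies
\[
\mathcal E(\hat y^{\rm lin})-\mathcal E(\hat y^{\rm mix})
\ge\delta_{\rm lin}^2-O(N^{-c}).
\]
\end{corollary}

Conversely, (A3) implies $\lambda_0<0$ by Jensen's inequality. The classes
$\M_\kappa$ thus exhaust the smooth models with a negative Lyapunov exponent.
Some invertibility condition is necessary. For a Gaussian MA(1) with
$|\theta|>1$, Kolmogorov's formula shows that every forecast has risk at least
$\theta^2\sigma^2$.

\section{Discussion and Future Work}

Several limitations remain. The mixture forecaster establishes what is
statistically possible, but we have no efficient way to compute it. We obtain
polynomial time only under (A4), and the constants in Theorem~\ref{thm:ls} may
be large. We have not evaluated either forecaster on data. For $\kappa\le2$ the
upper and lower bounds differ by a power of $\log N$. Finally, our results
concern forecasts. The individual blocks need not be identified under our
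assumptions, and we make no claim about the distribution of estimated
coefficients. The main open question is whether the rates for $\kappa<2$ can be
attained in polynomial time.

\section{Conclusion}

The forecast rate of a nonparametric ARIMA model is set by two numbers: the
complexity $\nu$ of its maps and the order $\kappa$ of its invertibility. The
latent innovations leave the regression exponent unchanged when $\kappa\ge2$,
and they reduce it to $\kappa/(\kappa+\nu)$ when $\kappa<2$. For uniformly
invertible models, two least-squares stages suffice to attain the optimal
exponent.

\appendix
\section{Proofs of Theoretical Results}\label{app}

\subsection{Additional notation}

Let $\iota=(1,0,\dots,0)^\top\in\R^\ell$. By (A2), every block grows at most
linearly. Also $\nabla G$ is bounded and $\alpha$-H\"older, where $\alpha$ is
the minimum of $1$ and the numbers $r_i-1$ over the MA blocks. Since
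$m_t=\E[y_t\mid\F_{t-1}]$, (A1) gives $\E e^{m_t^2/L^2}\le2$.

For $s>0$ put $\underline s=\min(s,1)$ and
$[Z]_s=(\E|Z|^s)^{1/\max(1,s)}$, using $\|\cdot\|$ for matrices. This
functional is subadditive and homogeneous of degree $\underline s$, and it is
multiplicative on products of independent scalars. Write
$\Pi_{t,u}=A_t\cdots A_u$, with $\Pi_{t,u}=I$ for $u>t$.

\subsection{Proof of Proposition~\ref{prop:fail}}

Stage~1 fits at most a constant, so its residuals are $y_t$ or the demeaned
$y_t$. By the ergodic theorem, the Stage~2 intercept tends to zero and the
slope tends to the autocorrelation $\varrho=\theta/(1+\theta^2)$. Hence
\[
\hat y-m_{N+1}=(\varrho-\theta)\epsilon_N+\varrho\theta\epsilon_{N-1}+o_p(1).
\]
The leading term has variance $\sigma^2\theta^4/(1+\theta^2)$, and Fatou's
lemma completes the proof. \qed

\subsection{Proof of the approximation lemma}

Take $k=\lceil r\rceil-1$, $J=\lceil r^{-1}\log_2(1/\delta)\rceil$,
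$R_j=J-j+1$ and $a_j=\lceil jr\rceil$. Let $\bar f_j$ be the sum of levels
$0,\dots,j$, with $\bar f_{-1}=0$. On a cube $Q$ of level $j$, the Taylor
polynomial $T_Q$ of $f$ at $u_Q$ is within $C2^{-jr}$ of $f$. Choose the
$c_{Q,\beta}$ by rounding the coefficients of the polynomial
$T_Q-\bar f_{j-1}$, in the rescaled monomials, to multiples of $2^{-a_j}$. Then
$|f-\bar f_j|\le C2^{-jr}$ on $[-R_j,R_j)^d$.

For $j\ge1$ it follows that $T_Q-\bar f_{j-1}=O(2^{-jr})$ on $Q$. Equivalence
of norms on polynomials gives $|c_{Q,\beta}|\le C$. For $j=0$ we have
$|c_{Q,\beta}|\le C(J+1)$. The negative logarithm of the prior probability is
therefore at most
\[
C\sum_{j=0}^J(J-j+1)^d2^{jd}+C(J+1)^d\log(J+2)\le C2^{Jd}\le C\delta^{-d/r}.
\]
If $j$ is the last level whose box contains $u$, then $|u|\ge J-j$, and the
error at $u$ is at most $C2^{-jr}\le C\delta2^{r|u|}$. If no box contains $u$,
then $|u|\ge J+1$, and the error is at most $C(1+|u|)\le C\delta e^{C|u|}$.

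For affine $f$, take $J=0$, $k=1$, $R_0=\lceil\log(1/\delta)\rceil$ and
$a_0=\lceil\log_2(1/\delta)\rceil$. There are $O(\log^d(1/\delta))$
coefficients, each costing $O(\log(1/\delta))$. The error is $O(\delta)$ in the
box and at most $C(1+|u|)\le C\delta e^{2|u|}$ outside it. \qed

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}\label{app:upper}

The first lemma compares the mixture with an expert whose restarts may depend
on the unobserved innovations.

\begin{lemma}\label{lem:agg}
Assume (A1). Let $B=3L\sqrt{\log n}$, or let $B=L$ if $|m_t|\le L$. Let $\xi$
be a random expert such that each $\mu_t(\xi)$ is $\F_{t-1}$-measurable. Then
\[
\sum_{t=1}^n\E(\hat m_t-m_t)^2\le\sum_{t=1}^n\E(\mu_t(\xi)-m_t)^2
+16B^2\,\E\log\frac1{\pi(\xi)}+C .
\]
\end{lemma}

\begin{proof}
Put
\[
\Gamma_t=\log\sum_{\xi'}w_t(\xi')
\exp\bigl\{\eta(y_t-\hat m_t)^2-\eta(y_t-\bar\mu_t(\xi'))^2\bigr\}.
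\]
The normalizing constants in \eqref{eq:mix} telescope. Keeping only the term of
$\xi$ in the last one gives, on every sample path,
\begin{equation}\label{eq:path}
\sum_t(y_t-\hat m_t)^2\le\sum_t(y_t-\bar\mu_t(\xi))^2
+\frac1\eta\log\frac1{\pi(\xi)}+\frac1\eta\sum_t\Gamma_t .
\end{equation}
Write $z=\bar\mu_t(\xi')-\hat m_t$ and $b=m_t-\hat m_t$. The exponent in
$\Gamma_t$ is $\eta(2\epsilon_tz+2bz-z^2)$. Since $2\eta L^2\le1/2$, the
conditional expectation of its exponential given $\F_{t-1}$ is at most
$\varphi(z)=\exp(2\eta bz-\eta z^2/2)$.

The function $\varphi$ is concave where $|2b-z|\le\eta^{-1/2}=4B$. This covers
the range of $z$ when $|m_t|\le B$. The $w_t$-average of $z$ is zero, so two
applications of Jensen's inequality give $\E[\Gamma_t\mid\F_{t-1}]\le0$ on
$\{|m_t|\le B\}$.

The complement has probability at most $2n^{-9}$. On it,
$\Gamma_t/\eta\le4B(|y_t|+B)$ and $(\bar\mu_t-m_t)^2\le(B+|m_t|)^2$, so its
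total contribution is $O(1)$. Off it, clipping moves $\mu_t$ closer to $m_t$.
Take expectations in \eqref{eq:path} and subtract $n\sigma^2$ from both sides.
\end{proof}

The second lemma constructs such an expert. Fix $s\in[\kappa/2,\kappa]$ with
$S=\sum_{k\ge0}[\Pi_k]_s<\infty$, and note that $S\ge1$. Given
$0<\delta\le\tau<1$ with $\delta<1/2$, take $\bar F,\bar G$ from
Lemma~\ref{lem:approx} and put $a=\lceil\log_2(1/\delta)\rceil$. Restart at
$t=1$, and at each later $t$ with $|\bar e_t^--e_t|>\tau$. At a restart, let
$2^{-a}z_t$ be a grid point nearest to $e_t$. Since $e_t$ is
$\F_{t-1}$-measurable, so is $\mu_t$.

\begin{lemma}\label{lem:track}
Assume (A1) and (A2). There is $\tau\in(0,1)$ with $\tau^{-1}\le CS^C$ such
that this expert satisfies
\[
\Prob(z_t\ne*)\le CS^C\delta^s\quad(t\ge2),\qquad
\E(\mu_t-m_t)^2\le CS^C\delta^{\min(s,2)}\quad(t\ge1).
\]
The constants are uniform in $s\in[\kappa/2,\kappa]$.
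\end{lemma}

\begin{proof}
Let $v_t=\bar e_t-e_t$ and $v_t^-=\bar e_t^--e_t$. By construction
$|v_t|\le\delta$ at restarts, and $|v_t|\le\min(\tau,|v_t^-|)$ for $t\ge2$. The
first coordinate of $v^-_{t+1}$ is $m_t-\mu_t$. A Taylor expansion of $G$ at
$e_t$ gives
\begin{equation}\label{eq:lin}
v_{t+1}^-=A_tv_t+\chi_t\iota,\qquad
|\chi_t|\le C\zeta_t,\qquad
\zeta_t=\delta e^{C|x_t|+C|e_t|}+\tau^\alpha|v_t| .
\end{equation}
Iterate \eqref{eq:lin} back to the last restart $u\le t$. The initial error is
at most $\delta\le\zeta_u$, and the matrices $A_j$ are bounded. Hence
\[
|v_{t+1}^-|\le C\sum_{j=u}^t\|\Pi_{t,j+1}\|\zeta_j
\le C\sum_{j=1}^t\|\Pi_{t,j+\ell}\|\zeta_j .
\]
The last sum does not involve the random time $u$. The variable $\zeta_j$ is
$\F_{j-1}$-measurable, while $\Pi_{t,j+\ell}$ depends only on
$\epsilon_j,\epsilon_{j+1},\dots$. They are therefore independent. By (A1),
$e^{C|x_j|+C|e_j|}$ has bounded moments of every order. With
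$V_t=\max_{j\le t}[v_j]_s$ we obtain, for some $C_1\ge1$,
\[
[v_{t+1}]_s\le[v^-_{t+1}]_s\le
C_1S\bigl(\delta^{\underline s}+\tau^{\alpha\underline s}V_t\bigr).
\]
Define $\tau$ by $C_1S\tau^{\alpha\underline s}=1/2$. Since
$V_1\le\delta^{\underline s}$, induction bounds $V_t$ and $[v_{t+1}^-]_s$ by
$2C_1S\delta^{\underline s}$. Markov's inequality gives the first claim.

Next, $\E|v_t|^2\le CS^C\delta^{\min(s,2)}$. For $s\le2$ this follows from
$|v_t|\le1$, and for $s>2$ from Jensen's inequality. By \eqref{eq:lin},
$|\mu_t-m_t|\le C|v_t|+C\zeta_t$, which gives the second claim.
\end{proof}

We now combine the lemmas, for $\delta$ with $\log(1/\delta)\le C\log n$. Let
$H$ be the negative log prior probability of $(\bar F,\bar G)$, so that
$H\le C\delta^{-\nu}$. In $\log(1/\pi(\xi))$, the instructions $*$ cost $O(1)$
in total and $a$ costs $O(\log n)$. A restart at time $t$ costs at most
$C\log n+C|e_t|1\{|e_t|>n\}$, and the second term has expectation $O(1/n)$. By
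\eqref{eq:jensen},
\begin{equation}\label{eq:master}
\mathcal E(\hat y^{\rm mix})\le CS^C\delta^{\min(s,2)}
+CB^2\Bigl(\frac{H+\log n}{n}+S^C\delta^s\log n\Bigr).
\end{equation}
For $s=\kappa-\vartheta\kappa/2$ with $0<\vartheta\le1$, H\"older's inequality
and (A3) give $\E\|\Pi_k\|^s\le Me^{-k\vartheta/M}$. Thus $S\le C/\vartheta$.
In each of the following choices, $\delta\le\tau$ for large $n$.

If $\kappa\le2$, take $\vartheta=1/\log n$ and $\delta=n^{-1/(\kappa+\nu)}$.
Then $S\le C\log n$ and $\delta^s\le C\delta^\kappa$, and \eqref{eq:master}
gives the first bound in (i).

If $\kappa>2$, fix $\vartheta$ so that $s>2$, and take
$\delta=(B^2/n)^{1/(2+\nu)}$. Then $S\le C$ and every term of \eqref{eq:master}
is $O(\delta^2)$. The two choices of $B$ give the other two bounds in (i).

For affine blocks, take $s=\kappa/2$ and $\delta=n^{-1/\underline s}$. Then
$H\le C(\log n)^C$ by Lemma~\ref{lem:approx}, which gives (iii). \qed

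\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}\label{app:lower}

We treat two cases together. Case~I is the class $\U^b$, with $\bar\kappa=2$.
It implies the first bound for $\M^b_\kappa$, because (A4) implies (A3) with a
larger $M$. Case~II is $\M^b_\kappa$ with $\bar\kappa=\kappa<2$. In this proof
$n$ is a large integer, related to $N$ only in Step~6. The innovations are
standard normal.

\paragraph{Step 1: a family of models.}
In Case~I put $g=g_*=0$. In Case~II scale a nonzero smooth compactly supported
function $g_*$ so that $\E|g_*'(\epsilon)|^\kappa=1$. Since $|g_*'(\epsilon)|$
is not constant, $\E|g_*'(\epsilon)|^{\kappa/2}<1$. Put $\varepsilon=1/\log n$
and $g=(1-\varepsilon)g_*$. In both cases let $g$ be supported in $[-R,R]$, and
put $b=\sup|g_*|+1$ and $D=R+2b+1$.

Choose a block with $d/r=\nu$ and lags $l_1<\dots<l_d$. Divide the cube
$[D,D+1]\times[-D-1,-D]^{d-1}$ into $K=h^{-d}$ subcubes of side $h$, with lower
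corners $u_j$. Fix a smooth $\psi$ with values in $[0,1]$, supported in
$(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For $\omega\in\{-1,1\}^K$ put
\[
f_\omega(u)=\delta\sum_{j=1}^K\omega_j\,\psi\bigl((u-u_j)/h\bigr),
\qquad\delta=h^r .
\]
Model $\omega$ has $m_t=g(\epsilon_{t-1})+f_\omega$, where $f_\omega$ is
evaluated at the lags of the chosen block. These are lags of $y$ for an AR
block and lags of $\epsilon$ for an MA block. We will use two facts repeatedly:
$|m_t|\le b$, and $f_\omega$ vanishes if its lag-$l_1$ argument is below $D$.

We choose the integer $1/h$ so that
\begin{equation}\label{eq:choice}
\delta^{2+\nu}\asymp\frac{C_*}{n}\quad\text{(Case I)},\qquad
\delta^{\kappa+\nu}\asymp\frac{(\log n)^{4+4/\underline\kappa}}{n}
\quad\text{(Case II)},
\end{equation}
where $C_*$ is a large constant. Note that $h^d=\delta^\nu$.

\paragraph{Step 2: the models belong to the class.}
A stationary solution is immediate for an MA block. For an AR block, suppose
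that $2\ell$ consecutive innovations are negative. Then $y_u<D$ at all these
times, so $f_\omega$ vanishes at the last $\ell$ of them, and the recursion
forgets its initial state. Such runs occur infinitely often in the past. The
recursion started in the remote past therefore converges to a stationary
solution that depends only on current and past innovations. The usual scaling
of $\psi$ bounds the H\"older constants independently of $h$. Thus (A1), (A2)
and boundedness hold for large $L$.

Let $A_t^0$ and $\Pi^0_k$ be the matrices for $g$ alone. Then
$\|A_t-A^0_t\|\le\varsigma$, where $\varsigma=0$ for an AR block and
$\varsigma=Ch^{r-1}$ for an MA block. In either case $\varsigma\le n^{-c}$ for
large $n$. In Case~I every product of $\ell$ matrices $A(u)$ has norm at most
$\varsigma$, so (A4) holds.

In Case~II, the absolute sum of each row of $\Pi^0_k$ is a product of at least
$k-\ell$ independent copies of $|g'(\epsilon)|$. For $s\in\{\kappa/2,\kappa\}$
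it follows that $[\Pi_k^0]_s\le C\lambda_s^k$, where
$\lambda_s=\max([g'(\epsilon)]_s,1/2)$. In the identity
\[
\Pi_k=\Pi^0_k+\sum_{i=1}^kA^0_k\cdots A^0_{i+1}(A_i-A^0_i)\Pi_{i-1},
\]
the product $A^0_k\cdots A^0_{i+1}$ is independent of $\Pi_{i-1}$. Therefore
\[
[\Pi_k]_s\le C\lambda_s^k
+C\varsigma^{\underline s}\sum_{i=1}^k\lambda_s^{k-i}[\Pi_{i-1}]_s ,
\]
and induction gives $[\Pi_k]_s\le C(\lambda_s+C\varsigma^{\underline s})^k$.
Now $\lambda_\kappa\le1-c/\log n$ and $\lambda_{\kappa/2}\le1-c$. Hence (A3)
holds for large $n$, with $M$ independent of $n$.

\paragraph{Step 3: the information in one perturbation.}
Define two laws $P_+$ and $P_-$ for a sequence $Y_0,Y_1,\dots$. Under $P_\pm$,
the law of $Y_i$ given its past is $N(\mu_i^\pm,1)$, where
\[
\mu_0^\pm=\pm\delta,\qquad\mu^\pm_{i+1}=g(Y_i-\mu_i^\pm).
\]
Put $v_i=\mu_i^+-\mu_i^-$, which is a function of $Y_0,\dots,Y_{i-1}$, and let
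$T=\inf\{i:|v_i|\ge\tau\}$. In Case~I take $\tau=2\delta$ and $k=0$, so that
$T=0$. In Case~II take $\tau=\varepsilon^{2/\underline\kappa}$ and
$k=\lceil\log^3n\rceil$. We claim that in Case~II
\begin{equation}\label{eq:exit}
P_+(T\le k)\ge c\delta^\kappa .
\end{equation}

The function $s\mapsto\E|g_*'(\epsilon)|^s$ is convex, is below one at
$\kappa/2$, and equals one at $\kappa$. It is therefore at least $1+c_0x$ at
$\kappa+x$ for $x\ge0$, with $c_0>0$. For $s=\kappa+5\varepsilon/c_0$ and large
$n$,
\[
\E|g'(\epsilon)|^s\ge(1-2\varepsilon)(1+5\varepsilon)\ge1+2\varepsilon .
\]
For $0<|v|\le\tau$, the difference quotient $(g(\epsilon+v)-g(\epsilon))/v$ is
within $C\tau$ of $g'(\epsilon)$. Since
$\tau^{\underline s}\le\varepsilon^2$, we get
\[
\E|g(\epsilon+v)-g(\epsilon)|^s\ge(1+2\varepsilon-C\varepsilon^2)|v|^s
\ge(1+\varepsilon)|v|^s .
\]
Under $P_+$ we have $v_{i+1}=g(\epsilon_i)-g(\epsilon_i+v_i)$, where the
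$\epsilon_i=Y_i-\mu_i^+$ are independent standard normal. Thus
$(1+\varepsilon)^{-(i\wedge T)}|v_{i\wedge T}|^s$ is a bounded submartingale,
and
\[
(2\delta)^s\le C\,P_+(T\le k)+(1+\varepsilon)^{-k}.
\]
The last term is smaller than any power of $1/n$, and
$\delta^s\ge c\delta^\kappa$ by \eqref{eq:choice}. This proves \eqref{eq:exit}.

Now observe the sequence up to and including the first index $i$ at which
$i=T$, $i=k$ or $|Y_i|>R+b$. Let $p_\pm$ be the densities of this stopped
sequence, and let $\mathsf a=\int\sqrt{p_+p_-}$. If $|Y_i|>R+b$, then
$\mu^+_{i+1}=\mu^-_{i+1}=0$, and $v$ is zero from then on. So on $\{T\le k\}$
the observation stops exactly at $T$.

Consider a history $Y_0,\dots,Y_{i-1}$ with $T=i\le k$ and densities $q_\pm$.
Integrating $(\sqrt{p_+}-\sqrt{p_-})^2$ over $Y_i$ gives
\[
q_++q_--2\sqrt{q_+q_-}\,e^{-v_i^2/8}\ge q_+\bigl(1-e^{-\tau^2/8}\bigr).
\]
Integrating over these histories and summing over $i$ yields
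$1-\mathsf a\ge c\tau^2P_+(T\le k)$. Thus
\begin{equation}\label{eq:aff}
1-\mathsf a\ge c\delta^2\quad\text{(Case I)},\qquad
1-\mathsf a\ge c(\log n)^{-4/\underline\kappa}\delta^\kappa
\quad\text{(Case II)} .
\end{equation}

\paragraph{Step 4: each sign can be learned.}
Let $\mathcal P_{t,j}$ be the following observable event. The values
$y_{t-2\ell},\dots,y_{t-1}$ lie in $[-D-1,-D]$, except for $y_{t-l_1}$, and
$(y_{t-l_1},\dots,y_{t-l_d})\in u_j+h[1/4,3/4]^d$. Since $|m_u|\le b$, the
conditional densities of the $y_u$ are bounded below on $[-D-1,D+1]$. Hence
$\Prob_\omega(\mathcal P_{t,j}\mid\F_{t-2\ell-1})\ge ch^d$.

Suppose that $\mathcal P_{t,j}$ occurs, and let $t-\ell\le u<t$. Then
$|\epsilon_{u-1}|\ge D-b>R$, and both $y_{u-l_1}$ and $\epsilon_{u-l_1}$ are
negative. So $m_u=0$ for all such $u$. It follows that $e_t=x_t$ and
$m_t=\delta\omega_j$. If moreover $|y_t|,\dots,|y_{t+i-1}|\le R+b$ for some
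$i\ge1$, then $y_{t+i-l_1}$ and $\epsilon_{t+i-l_1}$ are at most $R+2b<D$. In
that case $m_{t+i}=g(\epsilon_{t+i-1})$.

Therefore, given $\F_{t-1}$ and on $\mathcal P_{t,j}$, the sequence
$y_t,y_{t+1},\dots$, stopped as in Step~3, has density $p_{\omega_j}$. This law
does not depend on the other signs.

Cut $\{1,\dots,n\}$ into $\lfloor n/(2\ell+k+1)\rfloor$ segments of length
$2\ell+k+1$. In each segment let $t$ be the $(2\ell+1)$st time. Let $\Lambda$
be the ratio $p_+/p_-$ at the stopped sequence if $\mathcal P_{t,j}$ occurs,
and let $\Lambda=1$ otherwise. Given the past before the segment,
$\Lambda^{-\omega_j/2}$ has expectation at most $1-ch^d(1-\mathsf a)$.

Estimate $\omega_j$ by $+1$ if the product of the $\Lambda$ is at least one,
and by $-1$ otherwise. By Markov's inequality, the error probability is at most
\[
\exp\{-cn\delta^\nu(1-\mathsf a)/(k+1)\}
\]
for every $\omega$. By \eqref{eq:choice} and \eqref{eq:aff} this is at most
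$1/4$ for large $C_*$ and $n$.

\paragraph{Step 5: from information to cumulative risk.}
Let $\omega$ be uniform, and write $y_{1:n}=(y_1,\dots,y_n)$. Independence of
the signs and Fano's inequality give
\[
I(\omega;y_{1:n})\ge\sum_jI(\omega_j;y_{1:n})\ge cK=c\delta^{-\nu}.
\]
Take any forecasts $\phi_t=\phi_t(y_1,\dots,y_{t-1})$, and let $\mathbb Q$ be
the law of $y_{1:n}$ with conditional laws $N(\phi_t,1)$. The mutual
information is at most the average over $\omega$ of
$\mathrm{KL}(\Prob_\omega\|\mathbb Q)$. Given $\F_0$, the mean $m_t$ is a
function of $y_1,\dots,y_{t-1}$. Convexity and the chain rule therefore give
\[
\mathrm{KL}(\Prob_\omega\|\mathbb Q)
\le\E_\omega\mathrm{KL}\bigl(\Prob_\omega(\cdot\mid\F_0)\,\|\,\mathbb Q\bigr)
=\frac12\sum_{t=1}^n\E_\omega(\phi_t-m_t)^2 .
\]
Choose each $\phi_t$ nearly minimax for the class, and write $\mathcal R_t$ for
the minimax risk with $t$ observations. With $\varrho=\nu/(\bar\kappa+\nu)>0$
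we obtain
\begin{equation}\label{eq:cum}
\sum_{t=0}^{n-1}\mathcal R_t\ge c\,n^{\varrho}(\log n)^{-a_1},
\end{equation}
where $a_1=0$ in Case~I and $a_1$ is a constant in Case~II.

\paragraph{Step 6: from cumulative risk to time $N$.}
By stationarity, $\mathcal R_t$ is nonincreasing. Part~(i) of the theorem gives
$\sum_{t<N}\mathcal R_t\le CN^\varrho(\log N)^{a_2}$. Here $a_2=0$ in Case~I,
because $\U^b$ is contained in $\M_3^b$ with a larger $M$. So for $n>N$,
\eqref{eq:cum} yields
\[
n\mathcal R_N\ge c\,n^\varrho(\log n)^{-a_1}-CN^\varrho(\log N)^{a_2}.
\]
Take $n=a_3N$ in Case~I and $n=\lceil N(\log N)^{a_3}\rceil$ in Case~II, with
$a_3$ a large integer. The second term is then at most half the first. Since
$\varrho-1=-\bar\kappa/(\bar\kappa+\nu)$, part~(ii) follows. \qed

\subsection{Proof of Theorem~\ref{thm:ls}}\label{app:ls}

Let $\rho=e^{-1/M}$, and let $\Omega$ be the event that
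$|y_t|,|\epsilon_t|\le B$ for $1-\ell\le t\le n$. By (A1),
$\Prob(\Omega^c)\le Cn^{-7/2}$. The constants $k$ and $\tau$ are chosen in
Step~3.

\paragraph{Step 1: the pilot is rarely inaccurate.}
Suppose that $\Omega$ holds and that the windows at $t,u>k_0$ lie in the same
cube. Put $\Delta_j=e_{t-j}-e_{u-j}$. Subtracting the two instances of
$\epsilon=y-F(x)-G(e)$ gives
\[
\Delta_{j-1}=\bar A_j\Delta_j+O\bigl((\log n)^{-c}\bigr)\iota,
\qquad1\le j\le k_0-\ell,
\]
where $\bar A_j$ is the average of $A(\cdot)$ along a line segment. By
multilinearity, products of such averages satisfy the bound in (A4). Hence
\[
|\Delta_0|\le C(\log n)^{-c}+2BM\rho^{k_0-\ell}\to0,
\]
and $|m_t-m_u|\le\tau/2$ for large $n$.

Call $t$ \emph{bad} if $|m_t^0-m_t|>\tau$. On $\Omega$, a time $t>k_0$ can be
bad in only two ways. Either it is the first visit to its cube, or the
innovations at the earlier visits average more than $\tau/2$ in absolute value.
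Visits are predictable. The exponential supermartingale from (A1) therefore
shows that the probability of at least $i$ visits, with such an average over
the first $i$, is at most $2e^{-i\tau^2/(8L^2)}$. This is summable in $i$. At
most $(2B\log n+2)^{k_0}=n^{o(1)}$ cubes are visited on $\Omega$. So
\begin{equation}\label{eq:bad}
\E\bigl[1_\Omega\,\#\{t\le n:t\text{ is bad}\}\bigr]\le n^{o(1)} .
\end{equation}

Put $w_t=m_t-\tilde m_t=\tilde\epsilon_t-\epsilon_t$ and $W=\sum_t\E w_t^2$. On
$\Omega$, both clipping intervals contain $m_t$ unless $t$ is bad. At times
that are not bad we therefore have $|w_t|\le\min(2\tau,|\check m_t-m_t|)$.
Since always $|w_t|\le2B+|m_t|$,
\begin{equation}\label{eq:W}
W\le\sum_t\E(\check m_t-m_t)^2+n^{o(1)} .
\end{equation}

\paragraph{Step 2: a linear representation.}
Work on $\Omega$ and let $t>k+\ell$. For $t-k\le u\le t$, put
$v_u=\tilde e_u-e_u$ and $U_u=F(x_u)+G(\tilde e_u)$. Let $c_u$ be the subvector
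of the center of $Q_t$ that corresponds to $\tilde e_u$, so that
$|c_u-\tilde e_u|\le\tau$. The mean value theorem gives
\[
v_{u+1}=A(c_u)v_u+(U_u-\tilde m_u+\chi_u)\iota,\qquad
|\chi_u|\le C(\tau+|v_u|)^\alpha|v_u| .
\]
Put $b_0=1$ and $b_j=\iota^\top A(c_t)\cdots A(c_{t-j+1})\iota$. For a given
model these numbers depend only on $Q_t$, and $|b_j|\le M\rho^j$. Iterate the
recursion from $t-k$ to $t$ and take the first coordinate, which is
$m_t-\tilde m_t$. The term $\tilde m_t$ cancels, leaving
\begin{equation}\label{eq:rep}
m_t=\sum_{j=0}^kb_jU_{t-j}-\sum_{j=1}^kb_j\tilde m_{t-j}
+\sum_{j=0}^kb_j\chi_{t-j}+\iota^\top A(c_t)\cdots A(c_{t-k})v_{t-k}.
\end{equation}

Piecewise Taylor expansion gives a vector $\beta$, with entries $O(B)$, such
that $|\beta^\top\Phi|\le CB$ everywhere and
$|\beta^\top\Phi(x,e)-F(x)-G(e)|\le C\delta$ on $[-3B,3B]^{2\ell}$. This box
contains $(x_u,\tilde e_u)$ on $\Omega$. Define the nonrandom vector $\gamma$
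by placing $(b_0\beta,\dots,b_k\beta,-b_1,\dots,-b_k)$ in the slot of each
cube, with the $b_j$ of that cube. Then $|\gamma^\top Z_t|\le CB$ on every
sample path.

If none of $t-k-\ell,\dots,t-1$ is bad, then $|v_{t-j}|\le2\tau$ for
$0\le j\le k$. By \eqref{eq:rep} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sq}
(m_t-\gamma^\top Z_t)^2\le C\delta^2
+C\tau^{2\alpha}\sum_{j=0}^k\rho^j|v_{t-j}|^2+C\rho^{2k}|v_{t-k}|^2 ,
\end{equation}
with $C$ independent of $k$ and $\tau$.

\paragraph{Step 3: closing the bound.}
Sum \eqref{eq:sq} over $t$, using $|v_u|^2\le\sum_{i=1}^\ell w_{u-i}^2$. By
\eqref{eq:bad}, the remaining times and the event $\Omega^c$ contribute
$n^{o(1)}$ in expectation. Thus
\begin{equation}\label{eq:comp}
\sum_t\E(m_t-\gamma^\top Z_t)^2\le
Cn\delta^2+C_2(\tau^{2\alpha}+\rho^{2k})W+n^{o(1)},
\end{equation}
where $C_2$ does not depend on $k$ or $\tau$. Choose them so that
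$C_2(\tau^{2\alpha}+\rho^{2k})\le1/2$.

We use the following bound of \citet[Theorem~1]{Vovk}; see also \citet{AW}. For
arbitrary sequences $(Z_t,y_t)$ and every $\gamma$, the predictions
\eqref{eq:vaw} satisfy
\[
\sum_t(y_t-\check m_t)^2\le\sum_t(y_t-\gamma^\top Z_t)^2+\gamma^\top\gamma
+\Bigl(\max_ty_t^2\Bigr)\log\det\Bigl(I+\sum_tZ_tZ_t^\top\Bigr).
\]
The dimension $d_Z$ of $Z_t$ is at most
$C(B/\tau)^{k+\ell}B^\ell\delta^{-\nu}\le C(\log n)^C\delta^{-\nu}$. The
entries of $Z_t$ and $\gamma$ are $O(B)$, and $\E\max_ty_t^2\le C\log n$. The
last two terms therefore have expectation at most $C(\log n)^C\delta^{-\nu}$.

Since $Z_t$ and $\check m_t$ are $\F_{t-1}$-measurable, we may take
expectations and subtract $n\sigma^2$ from both sides. With \eqref{eq:W} and
\eqref{eq:comp} this gives
\[
W\le\tfrac12W+Cn\delta^2+C(\log n)^C\delta^{-\nu}+n^{o(1)} .
\]
As $W$ is finite, $W\le C(\log n)^Cn^{\nu/(2+\nu)}$. The risk bound follows
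from \eqref{eq:jensen}.

Finally, $d_Z\le n$ for large $n$. One pass of the online rule costs
$O(nd_Z^2+n^2k_0)$ operations with rank-one updates of the inverse in
\eqref{eq:vaw}. The average \eqref{eq:batch} needs $n$ passes, for a total of
$O(N^4)$. \qed

\subsection{Proof of Corollary~\ref{cor:risk}}

Let $a=\max(1,\sup_u\|A(u)\|)$. Since $\lambda_0<0$, there is $k$ such that
$Z=a^\ell\|\Pi_k\|$ has $\E\log Z<0$. The variable $Z$ is bounded, and
$(Z^s-1)/s$ decreases to $\log Z$ as $s\downarrow0$. Hence $\E Z^\kappa<1$ for
some $\kappa>0$.

Cut a long product into groups of $k$ factors separated by gaps of $\ell$
factors. The groups are independent, and each gap has norm at most $a^\ell$. So
$\E\|\Pi_j\|^\kappa$ decays exponentially in $j$, and by Jensen's inequality so
does $\E\|\Pi_j\|^{\kappa/2}$. This is (A3), and Theorem~\ref{thm:main}(i)
applies. The inequality $\mathcal E(\hat y^{\rm lin})\ge\delta^2_{\rm lin}$
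holds by the definition of $\delta_{\rm lin}$. \qed

\end{document}
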